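# Exact Approximability of Diagonal Mahalanobis Training for Two-Class Supervised Clustering with an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

*In supervised clustering, a metric is trained so that a clustering rule reproduces a given partition. For one dataset and the spectral relaxation of kmeans, Law, Yu, Cord and Xing found the optimal Mahalanobis matrix in closed form. We determine how much of this tractability remains when the matrix must be diagonal, so that it only weights features. Fix rational $\rho,g\in(0,1)$ with $\rho\ne1-g$. Suppose there are two classes, and some diagonal metric gives a kernel with relative eigengap at least $g$ whose leading eigenvector has squared cosine at least $\rho$ with the labels. We give an explicit function $\alpha(\rho,g)$ such that, for every fixed $\delta>0$, squared cosine $\alpha-\delta$ can be reached in polynomial time, while $\alpha+\delta$ cannot be guaranteed unless P = NP. This function vanishes for $\rho<1-g$ and jumps at $\rho=1-g$. As $\rho\to1$, the best achievable ratio of returned risk to promised risk tends to $(1+g)^2/(4g)$. The lower bound holds for every fixed number of clusters, even on datasets that the closed form fits perfectly.*

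## 1. Introduction

The output of a clustering algorithm depends on the metric used to compare objects. When clustered examples are available, this metric can be fitted to them. A common choice is a Mahalanobis distance, trained from pairwise constraints [14] or from complete partitions [11, 12].

Lajugie et al. [11] minimize a convex upper bound on the error of the spectral relaxation of kmeans. Law et al. [12] showed that, for a single dataset, no upper bound is needed: the nonconvex risk itself has a closed-form minimizer. Their solution uses the freedom to mix features arbitrarily. However, one often wants a single weight per feature, because such a metric is interpretable and has few parameters. Weights of this kind are learned in [1, 14]. A convex surrogate accommodates this linear constraint at no cost. We ask whether the direct minimization of [12] can accommodate it too, at least approximately.

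Related problems are known to be hard, including optimization over Grassmannians [10] and data-driven configuration of clustering algorithms [13]. We know of no earlier inapproximability result for the present problem. The closest technical work is that of Briët, Regev and Saket [3], which builds on [7] and supplies the starting point of our reduction.

We first show that, with diagonal metrics, it is NP-hard to distinguish almost zero risk from almost maximal risk. One may hope that this comes only from unstable solutions, whose leading eigenspace is barely separated from the rest of the spectrum. We therefore assume that a good metric exists *with a constant eigengap*. For two classes, we find the exact limit of polynomial-time training under this assumption, outside a single critical line of parameters.

For example, let the relative eigengap be $0.2$, and measure quality by the squared cosine between the prediction and the labels. If quality $0.9$ is promised, the best polynomial-time guarantee is about $0.81$, assuming P ≠ NP. As the promise decreases to $0.8$, the guarantee tends to $1/2$. Below $0.8$, no positive constant can be guaranteed.

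## 2. Preliminaries

This section recalls the model of [12] and the hardness result that we use. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. All inputs are rational.

**Target partition:** The rows of $X\in\mathbb R^{n\times d}$ are the objects. Its columns $\mathbf x_1,\dots,\mathbf x_d$ are the features. As in [12], the desired partition is encoded by an orthogonal projector $C$ of rank $r<n$, in one of two ways.

- *Multivariate:* $C=YY^\dagger$, where $Y\in\{0,1\}^{n\times k}$ assigns objects to $k\ge2$ nonempty clusters. Here $r=k$.
- *Univariate (two classes):* $C=\mathbf u\mathbf u^\top$, where $\mathbf u=Y/\sqrt n$ and $Y\in\{-1,1\}^n$. Here $r=1$.

**Prediction and risk:** A nonzero matrix $M\succeq0$ defines the kernel $K=XMX^\top$. The prediction set $f_M(X)$ consists of the projectors onto $r$ leading orthonormal eigenvectors of $K$. The worst-case empirical risk of [12] is

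$$\max_{\hat C\in f_M(X)}\|\hat C-C\|^2=2r\,(1-\operatorname{agr}(M)),\qquad \operatorname{agr}(M):=\min_{\hat C\in f_M(X)}\frac{\langle\hat C,C\rangle}{r}.\tag{1}$$

We call $\operatorname{agr}(M)\in[0,1]$ the *agreement*. The closed form of [12] is $M=X^\dagger C(X^\dagger)^\top$. If the range of $C$ lies in the column space of $X$, it gives $K=C$ and zero risk.

**Source of hardness:** We use the following result, in which expectations are uniform over $\nu\in\mathcal V$.

**Theorem 2.1** ([3, Section 3]). *For every $\beta>0$ there is an integer $L$ for which the following problem is NP-hard. Given a finite set $\mathcal V$ with $|\mathcal V|\ge2$ and a rational subspace $\mathcal H\subseteq(\mathbb R^L)^{\mathcal V}$, distinguish between:*

- *Yes: some $\mathbf a\in\mathcal H$ has every $\mathbf a_\nu$ equal to a standard basis vector.*
- *No: every $\mathbf a\in\mathcal H$ satisfies $\mathbb E\|\mathbf a_\nu\|_\infty\le\beta\,(\mathbb E\|\mathbf a_\nu\|^2)^{1/2}$.*

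This is the real case of the reduction behind [3, Theorem 3.1], applied to the identity map from $\ell_2^L$ to $\ell_\infty^L$. The Yes vector is constructed in the proof of their Lemma 3.2, and the No case is their Lemma 3.3.

## 3. Model and Lower Bound

We now state the problem and its lower bound. Section 4 gives a matching algorithm for two classes. All proofs are in the appendix.

### 3.1. A formulation with an eigengap

A diagonal metric $M=\operatorname{diag}(\mathbf w)$, with $\mathbf w\ge0$ and $\mathbf w\neq0$, has kernel $K(\mathbf w)=\sum_jw_j\mathbf x_j\mathbf x_j^\top$. Fix rational $\rho,g\in(0,1)$ and write $h=1-g$. We call $(X,C)$ *$(\rho,g)$-feasible* if some diagonal metric satisfies

$$\operatorname{agr}(M)\ge\rho,\qquad\lambda_r(K)>0,\qquad\lambda_{r+1}(K)\le h\,\lambda_r(K).\tag{2}$$

Given such a dataset, the task is to find a diagonal metric with large agreement. The output is not required to have an eigengap.

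For $\rho>h$, define

$$\theta(s)=\frac12\arcsin\frac{h\sqrt{1-s}}{s\sqrt g},\qquad\Theta^*=\max_{\rho\le s\le1}\Big[\theta(s)+\arccos\sqrt{\rho/s}\Big].\tag{3}$$

The argument of the arcsine is less than $1$ because $s>h$. Our threshold is

$$\alpha(\rho,g)=\begin{cases}0,&\rho<1-g,\\ \cos^2\Theta^*,&\rho>1-g.\end{cases}\tag{4}$$

### 3.2. The lower bound

**Theorem 3.1.** *Fix $r\ge1$, rational $\rho,g\in(0,1)$ with $\rho\ne1-g$, and $0<\delta<\rho-\alpha(\rho,g)$. It is NP-hard to distinguish $(\rho,g)$-feasible datasets from datasets on which every diagonal metric has agreement less than $\alpha(\rho,g)+\delta$. This holds even when the classes have equal sizes and the closed form of [12] has zero risk.*

Taking $\rho$ close to $1$ and $g<1-\rho$ gives the following.

**Corollary 3.2.** *For fixed $r\geq1$ and $\delta\in(0,1)$, it is NP-hard to decide whether some diagonal metric has risk at most $\delta$ or every diagonal metric has risk at least $2r-\delta$.*

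The next statement describes the threshold. Its first part shows that $\alpha$ is discontinuous at $\rho=1-g$ for every $g$.

**Proposition 3.3.** *Let $h<\rho<1$.*

1. *We have $\Theta^*<\pi/2$ and $(\sqrt\rho-\sqrt{h/2})^2\le\alpha<\rho$.*
2. *If $g\le1/3$, then $\alpha>1/2$, and $\alpha\to1/2$ as $\rho\downarrow h$.*
3. *For fixed $g$, $\displaystyle\lim_{\rho\uparrow1}\frac{1-\alpha}{1-\rho}=\frac{(1+g)^2}{4g}$.*

### 3.3. The hard datasets

From Theorem 2.1 we obtain $N$ lists of vectors $\boldsymbol\zeta_{i\ell}$ in a Euclidean space $\mathcal Z$. In the Yes case, we can pick one vector per list so that the chosen vectors have a mean of unit length and a small covariance. In the No case, every choice has a small second moment in every direction.

Let $\mathbf q_1,\dots,\mathbf q_N$ be the columns of $I-\mathbf 1\mathbf 1^\top/N$. They form a centered regular simplex. In $\mathbb R^2\oplus\mathcal Z\oplus\mathbb R^N$, we create two families of features:

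$$\mathbf x_{i\ell}=\frac{p_1\mathbf e_1+\gamma_1\boldsymbol\zeta_{i\ell}}{\sqrt N},\qquad\mathbf x'_{i\ell}=\frac{p_2\mathbf e_2+\gamma_2\boldsymbol\zeta_{i\ell}}{\sqrt N}+\phi\,\mathbf q_i.\tag{5}$$

Here $p_1,p_2,\gamma_1,\gamma_2,\phi$ are constants with $p_2^2<\phi^2$. The target $\mathbf u$ lies in the plane of $\mathbf e_1$ and $\mathbf e_2$.

Any attempt to build up the direction $\mathbf e_2$ also builds up the simplex, whose eigenvalues are larger. Thus $\mathbf e_2$ can enter a leading eigenvector appreciably only with help from the vectors $\boldsymbol\zeta_{i\ell}$. This help is available only in the Yes case. In the No case, the agreement is at most about $\langle\mathbf u,\mathbf e_1\rangle^2$, and we choose the constants to make this number close to $\alpha$.

**Differences with [3]:** Theorem 2.1 concerns the value of a norm, and bounds a choice of one vector per list. Our problem concerns the direction of an eigenvector under arbitrary nonnegative weights. The simplex in (5) both limits the total weight on each list of the second family and turns a gap in value into a gap in direction. The first family is needed to obtain the exact threshold when $\rho>1-g$.

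## 4. The Two Classes Case

For the univariate encoding, the lower bound is attained.

**Theorem 4.1.** *Let $r=1$. Fix rational $\rho,g\in(0,1)$ with $\rho>1-g$, and fix $\delta>0$. There is a deterministic polynomial-time algorithm that, given a $(\rho,g)$-feasible dataset, returns a diagonal metric with agreement at least $\alpha(\rho,g)-\delta$.*

The agreement of a rational metric can be evaluated to any fixed accuracy in polynomial time. Hence, unless P = NP, $\alpha(\rho,g)$ is the supremum of all polynomial-time guarantees when $r=1$ and $\rho\neq1-g$.

### 4.1. A sufficient condition for agreement

Scale the promised kernel so that its leading eigenvalue is $1$, with unit eigenvector $\mathbf v$. It then lies between $\mathbf v\mathbf v^\top$ and $hI+g\mathbf v\mathbf v^\top$. We do not try to find $\mathbf v$. It is enough to satisfy the same inequalities with a possibly shorter vector $\boldsymbol\mu$.

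**Lemma 4.2.** *For $\rho>h$ and $\delta>0$, there is $\eta>0$, independent of $n$, with the following property. If a symmetric matrix $K$, a unit vector $\mathbf u$ and a vector $\boldsymbol\mu$ satisfy*

$$\boldsymbol\mu\boldsymbol\mu^\top-\eta I\preceq K\preceq(h+\eta)I+g\boldsymbol\mu\boldsymbol\mu^\top,\qquad\langle\boldsymbol\mu,\mathbf u\rangle^2\ge\rho-\eta,\tag{6}$$

*then every unit leading eigenvector $\mathbf z$ of $K$ has $\langle\mathbf z,\mathbf u\rangle^2\ge\alpha-\delta$.*

### 4.2. The training algorithm

Condition (6) is not convex in $\boldsymbol\mu$. We solve it with a bounded number of convex programs. Delete zero features, and fix a rational $\tau\in(0,1/16]$ with $4\sqrt\tau\le\eta$. Let $\mathcal D$ be the convex set of pairs $(\mathbf w,V)$ such that

$$\begin{gathered}0\le w_j\|\mathbf x_j\|^2\le1\ \text{ for all }j,\qquad V\succeq0,\qquad\operatorname{tr}V\le1,\\ V-\tau I\preceq K(\mathbf w)\preceq(h+\tau)I+gV,\qquad\mathbf u^\top V\mathbf u\ge\rho-\tau.\end{gathered}\tag{7}$$

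We explore a tree of vectors, with root $\boldsymbol\mu=0$, to depth $\lceil2/\tau^2\rceil$. At each node:

1. Minimize $\|V-\boldsymbol\mu\boldsymbol\mu^\top\|^2$ over $\mathcal D$ to additive error $\tau^2$, and set $E=V-\boldsymbol\mu\boldsymbol\mu^\top$.
2. If $\|E\|\le3\sqrt\tau$, return $\operatorname{diag}(\mathbf w)$ and stop.
3. Otherwise, compute an orthonormal eigenbasis of $E$. For each basis vector $\mathbf e$ whose eigenvalue has magnitude at least $\tau$, create the children $\boldsymbol\mu\pm\tau\mathbf e$. Discard children of norm greater than $2$.

The termination proof is an energy argument in the style of weak regularity [5]. The ideas of driving a relaxation toward rank one [2] and of using a minimum-norm solution to correlate with an unknown feasible point [9] come from sum-of-squares rounding.

## 5. Discussion

The direct minimization of [12] does not extend to diagonal metrics unless P = NP, even approximately and even for one dataset. For two classes, a constant eigengap restores a positive guarantee when it exceeds the promised error $1-\rho$, and fails to do so when it is smaller. Equation (4) gives the best guarantee.

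These results concern the relaxed risk (1), before any rounding to a hard partition. The number of convex programs in Section 4.2 is independent of the data but very large, so the algorithm is of theoretical interest. We leave open the critical line $\rho=1-g$ and the exact threshold for the multivariate encoding.

# A. Appendix

We keep the notation of the main text. For $a,b\ge0$ with $s=a^2+b^2\le1$, squaring gives the equivalence

$$(1+g)\,ab\le h\sqrt{(1-a^2)(1-b^2)}\iff4g\,a^2b^2\le h^2(1-s).\tag{8}$$

If $s>h$ and $(a,b)=\sqrt s(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/4$, then (8) says that $\theta\le\theta(s)$. The same equivalences hold with strict inequalities.

## A.1. Proof of Proposition 3.3

*Proof.* Let $s$ attain the maximum in (3). Put $(a,b)=\sqrt s(\cos\theta(s),\sin\theta(s))$ and $P=ab$. Then $b<a$ and

$$4gP^2=h^2(1-s)\le h^2(1-2P).$$

It follows that $b^2\le P\le h/2$. Moreover,

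$$a\cos\Theta^*+b\sin\Theta^*=\sqrt s\cos(\Theta^*-\theta(s))=\sqrt\rho.$$

• For part 1, we obtain $a\cos\Theta^*\ge\sqrt\rho-\sqrt{h/2}>0$. Since $0<a\le1$ and $0\le\Theta^*<3\pi/4$, this gives $\Theta^*<\pi/2$ and the lower bound on $\alpha$. Moving from $s=1$ to $s=1-t$ in (3) increases the first term by order $\sqrt t$ and decreases the second by $O(t)$. Hence the maximum is attained at some $s<1$, and $\alpha<\rho$.

• For part 2, we have $(a+b)^2=1-4gP^2/h^2+2P$. When $g\le1/3$, this expression increases on $0\le P\le h/2$, so it is at most $2h$. If $\Theta^*\ge\pi/4$, then

$$\sqrt\rho\le\sqrt s\cos(\pi/4-\theta(s))=(a+b)/\sqrt2\le\sqrt h,$$

a contradiction. Thus $\theta(\rho)\le\Theta^*<\pi/4$, and $\theta(\rho)\to\pi/4$ as $\rho\downarrow h$.

• For part 3, write $\rho=1-\varepsilon$ and $s=1-x\varepsilon$. Uniformly in $x\in[0,1]$, the bracket in (3) equals

$$\sqrt\varepsilon\,\Big(\frac{h}{2\sqrt g}\sqrt x+\sqrt{1-x}+o(1)\Big).$$

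By Cauchy–Schwarz and its equality case, $(\Theta^*)^2/\varepsilon\to1+h^2/(4g)=(1+g)^2/(4g)$. Finally, $1-\alpha=\sin^2\Theta^*$. □

## A.2. Proof of Theorem 3.1

### A.2.1 The lists

**Lemma A.1.** *For every $\eta>0$, the following problem is NP-hard. The input consists of $N\ge1/\eta$ lists $(\boldsymbol\zeta_{i\ell})_\ell$ of rational vectors, where $N$ is a perfect square and every list contains $0$. Distinguish between:*

- *Yes: for some choice $(\ell_i)$, the mean $\bar{\boldsymbol\zeta}=\frac1N\sum_i\boldsymbol\zeta_{i\ell_i}$ is a unit vector and $\frac1N\sum_i(\boldsymbol\zeta_{i\ell_i}-\bar{\boldsymbol\zeta})(\boldsymbol\zeta_{i\ell_i}-\bar{\boldsymbol\zeta})^\top\preceq\eta I$.*
- *No: $\frac1N\sum_i\max_\ell\langle\boldsymbol\zeta_{i\ell},\boldsymbol\xi\rangle^2\le\eta$ whenever $\|\boldsymbol\xi\|\le1$.*

*Proof.* Apply Theorem 2.1 with $\beta^2=\eta/2$. Let $\mathsf P$ be the orthogonal projector onto $\mathcal H$, and put $\mathbf b_{\nu l}=\sqrt{|\mathcal V|}\,\mathsf P\mathbf e_{\nu l}$. Concatenating $|\mathcal V|$ copies of $\mathsf P\mathbf e_{\nu l}$ gives an isometric rational representation of these vectors.

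For $\|\boldsymbol\xi\|\le1$, let $F(\nu)=\max_l|\langle\mathbf b_{\nu l},\boldsymbol\xi\rangle|$. The vector $\mathbf a=\sqrt{|\mathcal V|}\,\mathsf P\boldsymbol\xi\in\mathcal H$ satisfies $\mathbb E\|\mathbf a_\nu\|^2\le1$ and $F(\nu)=\|\mathbf a_\nu\|_\infty$. Hence $\mathbb EF^2\le1$ always, and $\mathbb EF\le\beta$ in the No case.

Fix an even integer $t\ge2/\eta$. Index the lists by $i=(\nu_1,\dots,\nu_t)\in\mathcal V^t$ and their entries by $\ell=(l_1,\dots,l_t)$, and set

$$\boldsymbol\zeta_{i\ell}=\frac1t\sum_{j=1}^t\mathbf b_{\nu_jl_j}.$$

Add $0$ to each list. The construction has polynomial size, and $N=|\mathcal V|^t\geq1/\eta$ is a square.

In the No case, the quantity to be bounded is at most $\mathbb E\big(\frac1t\sum_jF(\nu_j)\big)^2\le\beta^2+1/t\le\eta$.

In the Yes case, let $(\mathbf e_{l(\nu)})_\nu\in\mathcal H$ and choose $l_j=l(\nu_j)$. The mean is $|\mathcal V|^{-1/2}(\mathbf e_{l(\nu)})_\nu$, a unit vector. By independence of the $\nu_j$, the variance in any unit direction is at most $\mathbb EF^2/t\le\eta$. □

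### A.2.2 The constants

**Lemma A.2.** *There are rational numbers $p_1,p_2\ne0$, $\gamma_1,\gamma_2$ and $\phi>0$, and a rational unit vector $\mathbf u=(u_1,u_2,0)$, with the following property. Let*

$$Z=\begin{pmatrix}p_1&0\\0&p_2\\\gamma_1&\gamma_2\end{pmatrix},\qquad T=ZZ^\top,$$

*and let $\mathbf v$ be a unit leading eigenvector of $T$. Then*

$$\max\{\lambda_2(T),\phi^2\}<h\lambda_1(T),\qquad p_2^2<\phi^2,\qquad\langle\mathbf u,\mathbf v\rangle^2>\rho,\qquad u_1^2<\alpha+\delta.\tag{9}$$

*Proof.* The conditions (9) are open, and rational points are dense on the unit circle. We may therefore ignore rationality and the requirement $p_1,p_2\ne0$.

It suffices to find $T\succeq0$ of rank at most $2$ with

$$T_{12}=0,\qquad\lambda_1(T)=1,\qquad\lambda_2(T)<h,\qquad T_{22}<h,$$

together with $\mathbf u$ satisfying the last two conditions of (9). Indeed, any $3\times2$ factor of such a $T$ has orthogonal first and second rows. Right multiplication by an orthogonal matrix brings it to the form $Z$. We then choose $\phi^2$ strictly between $p_2^2=T_{22}$ and $h$.

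• If $\rho<h$, choose $\rho<b^2<h$. Take $\mathbf v=(0,b,\sqrt{1-b^2})$, $T=\mathbf v\mathbf v^\top$ and $\mathbf u=\mathbf e_2$.

• If $\rho>h$, continuity in (3) lets us choose

$$\rho<s<1,\qquad0<\theta<\theta(s),\qquad0<\psi<\arccos\sqrt{\rho/s}$$

with $\cos^2(\theta+\psi)<\alpha+\delta$. Put $(a,b)=\sqrt s(\cos\theta,\sin\theta)$ and

$$\mathbf v=(a,b,\sqrt{1-s}),\qquad\mathbf u=(\cos(\theta+\psi),\sin(\theta+\psi),0).$$

Then $\langle\mathbf u,\mathbf v\rangle^2=s\cos^2\psi>\rho$. By (8),

$$\kappa:=\frac{ab}{\sqrt{(1-a^2)(1-b^2)}}<\frac h{1+g},\qquad\text{so}\qquad h':=\frac{2\kappa}{1+\kappa}<h.$$

Let $\mathbf n_1,\mathbf n_2$ be the normalized projections of $\mathbf e_1,\mathbf e_2$ onto $\mathbf v^\perp$. Their inner product is $-\kappa$. Define

$$\boldsymbol\xi=\frac{\mathbf n_1-\mathbf n_2}{\sqrt{2(1+\kappa)}},\qquad T=\mathbf v\mathbf v^\top+h'\boldsymbol\xi\boldsymbol\xi^\top.$$

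The unit vector $\boldsymbol\xi$ is orthogonal to $\mathbf v$, so $T$ has eigenvalues $1,h',0$. The first two coordinates of $\boldsymbol\xi$ are $\sqrt{(1-a^2)(1+\kappa)/2}$ and $-\sqrt{(1-b^2)(1+\kappa)/2}$. Thus $T_{12}=0$ and $T_{22}=b^2+\kappa(1-b^2)$. Since $0<b<a$, we have $b^2/(1-b^2)<\kappa$. Hence $b^2<\kappa/(1+\kappa)$, which gives $T_{22}<h'<h$. □

From now on these constants are fixed. The notation $O(\cdot)$ may depend on them and on $r$, but not on $\eta$ or the lists.

### A.2.3 The Yes case

In (5), give weight $1$ to $\mathbf x_{i\ell_i}$ and $\mathbf x'_{i\ell_i}$ for each $i$, and weight $0$ to all other features. Let $A$ be the matrix of selected features. Let $A_0$ be obtained from $A$ by replacing every $\boldsymbol\zeta_{i\ell_i}$ with $\bar{\boldsymbol\zeta}$. By Lemma A.1,

$$(A-A_0)(A-A_0)^\top\preceq(\gamma_1^2+\gamma_2^2)\,\eta I.$$

Since $\sum_i\mathbf q_i=0$, we have

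$$A_0A_0^\top=T\oplus\phi^2(I-\mathbf 1\mathbf 1^\top/N)\oplus0,$$

where $T$ acts in the basis $\mathbf e_1,\mathbf e_2,\bar{\boldsymbol\zeta}$. The kernel $K=AA^\top$ is therefore within $O(\sqrt\eta)$ of this matrix in operator norm.

The inequalities (9) are strict. For small $\eta$, Weyl's inequality [8] gives $\lambda_2(K)\le h\lambda_1(K)$. The Davis–Kahan theorem [4] shows that the leading eigenvector moves by $O(\sqrt\eta)$, so its squared cosine with $\mathbf u$ remains at least $\rho$.

### A.2.4 The No case

**Lemma A.3.** *In the No case, let $K$ be the kernel of any nonnegative weighting of the features (5). Let $\mathbf z$ be a unit eigenvector with eigenvalue $\lambda>0$, and suppose that fewer than $r$ eigenvalues of $K$ exceed $\lambda$. Then $|\langle\mathbf z,\mathbf e_2\rangle|=O(\eta^{1/4})$.*

*Proof.* Scale the weights so that $\lambda=1$. We may assume that $\eta$ is small enough for $N\ge2r$. Let $w_{i\ell}$ be the weight of $\mathbf x'_{i\ell}$, and put

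$$W_i=\sum_\ell w_{i\ell},\qquad y_{i\ell}=w_{i\ell}\langle\mathbf x'_{i\ell},\mathbf z\rangle,\qquad y_i=\sum_\ell y_{i\ell},\qquad\sigma=\frac1{\sqrt N}\sum_iy_i.$$

The first family has no component along $\mathbf e_2$ or in $\mathbb R^N$. The equation $\mathbf z=K\mathbf z$ therefore gives

$$\langle\mathbf z,\mathbf e_2\rangle=p_2\sigma,\qquad\langle\mathbf z,\mathbf q_i\rangle=\phi\,(y_i-\sigma/\sqrt N).$$

In particular, $\sigma$ and all $y_i$ are $O(1)$. Substituting in (5),

$$\langle\mathbf x'_{i\ell},\mathbf z\rangle=\phi^2y_i-\frac{(\phi^2-p_2^2)\,\sigma}{\sqrt N}+\frac{\gamma_2\langle\boldsymbol\zeta_{i\ell},\mathbf z\rangle}{\sqrt N}.\tag{10}$$

Let $\mathcal I=\{i:\phi^2W_i\le N/(N-r)\}$. The compression of $K$ to $\mathbb R^N$ is $\phi^2\sum_iW_i\mathbf q_i\mathbf q_i^\top$, and any $r$ of the $\mathbf q_i$ have Gram matrix $\succeq(1-r/N)I$. If $r$ indices were outside $\mathcal I$, this compression would have $r$ eigenvalues above $1$. By interlacing, so would $K$. Hence fewer than $r$ indices are outside $\mathcal I$, and

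$$\sigma_{\mathcal I}:=\frac1{\sqrt N}\sum_{i\in\mathcal I}y_i=\sigma+O(\sqrt\eta).$$

Put $S=\sum_{i\in\mathcal I}\sum_\ell w_{i\ell}\langle\mathbf x'_{i\ell},\mathbf z\rangle^2\le\mathbf z^\top K\mathbf z=1$. Multiply (10) by $y_{i\ell}$ and sum over $i\in\mathcal I$ and all $\ell$:

$$(\phi^2-p_2^2)\,\sigma\sigma_{\mathcal I}=\Big(\phi^2\sum_{i\in\mathcal I}y_i^2-S\Big)+\frac{\gamma_2}{\sqrt N}\sum_{i\in\mathcal I}\sum_\ell y_{i\ell}\langle\boldsymbol\zeta_{i\ell},\mathbf z\rangle.\tag{11}$$

By Cauchy–Schwarz, $y_i^2\le W_i\sum_\ell w_{i\ell}\langle\mathbf x'_{i\ell},\mathbf z\rangle^2$. The bracket in (11) is thus at most $rS/(N-r)=O(\eta)$. By Cauchy–Schwarz and Lemma A.1, the last term is at most

$$|\gamma_2|\sqrt S\,\Big(\frac1N\sum_{i\in\mathcal I}W_i\max_\ell\langle\boldsymbol\zeta_{i\ell},\mathbf z\rangle^2\Big)^{1/2}=O(\sqrt\eta).$$

Since $\phi^2>p_2^2$, we conclude that $\sigma^2=\sigma\sigma_{\mathcal I}+O(\sqrt\eta)\le O(\sqrt\eta)$. □

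By (9), we can now fix $\eta$ so small that the Yes analysis holds and every eigenvector covered by Lemma A.3 satisfies

$$\langle\mathbf z,\mathbf u\rangle^2\le\big(|u_1|+O(\eta^{1/4})\big)^2<\alpha+\delta.\tag{12}$$

### A.2.5 Realizing the target as a partition

Each list contains $0$, and $\sum_i\mathbf q_i=0$. Hence the span of the features (5) contains $\mathbf e_1$, $\mathbf e_2$ and $\mathbf u$.

Let $D$ be the ambient dimension. Apply a rational rotation that makes $\mathbf u$ a coordinate vector. Let $n_0$ be the least power of two above $D+r$, and map the $D$ coordinate vectors to distinct columns of the Sylvester–Hadamard matrix of order $n_0$. This map multiplies all inner products by $n_0$, so it preserves angles and eigenvalue ratios.

• If $r=1$, avoid the all-ones column. The image of $\mathbf u$ is then a balanced vector $Y\in\{-1,1\}^{n_0}$. The images of the features form $X$.

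• If $r=k\ge2$, send $\mathbf u$ to the all-ones column. Let $X$ be block diagonal with $k$ copies of the resulting feature matrix, and let each block of rows be one cluster. Then $C$ is the sum of the projectors onto the $k$ copies of $\mathbf u$.

In both cases the classes have equal sizes. The range of $C$ lies in the column space of $X$, so the closed form has zero risk.

In the Yes case, using the weights of Section A.2.3 in every copy gives (2).

In the No case, take any diagonal metric. Its kernel is block diagonal, so we can choose $r$ leading orthonormal eigenvectors, each supported on one block. Those with eigenvalue zero can be chosen orthogonal to the column space of $X$, because $n_0>D+r$. They contribute nothing to $\langle\hat C,C\rangle$. Each of the others satisfies the hypothesis of Lemma A.3 within its block, and contributes less than $\alpha+\delta$ by (12). Thus $\operatorname{agr}(M)<\alpha+\delta$.

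The reduction takes polynomial time, which proves Theorem 3.1. □

## A.3. Proof of Lemma 4.2

*Proof.* Compress $K$ to a plane containing $\mathbf z$ and $\mathbf u$, and project $\boldsymbol\mu$ onto that plane. Condition (6) is preserved, and $\mathbf z$ remains a leading eigenvector. We may thus assume that $n=2$, $\mathbf z=\mathbf e_1$ and $K=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1\ge\lambda_2$.

Condition (6) gives $h\|\boldsymbol\mu\|^2\le h+2\eta$, so all variables are bounded for $\eta\le1$. By compactness, it suffices to prove that $u_1^2\ge\alpha$ when $\eta=0$.

Put $a=|\mu_1|$, $b=|\mu_2|$ and $s=a^2+b^2\in[\rho,1]$. Test the lower bound on $K$ with $\boldsymbol\mu$, and the upper bound with $(\mu_2,-\mu_1)$. Since $s>h$, we get

$$\lambda_1a^2+\lambda_2b^2\ge s^2>hs\ge\lambda_1b^2+\lambda_2a^2.$$

Hence $(\lambda_1-\lambda_2)(a^2-b^2)>0$, and $a>b$.

The matrices $A=K-\boldsymbol\mu\boldsymbol\mu^\top$ and $B=hI+g\boldsymbol\mu\boldsymbol\mu^\top-K$ are positive semidefinite, with sum $h(I-\boldsymbol\mu\boldsymbol\mu^\top)$. By Cauchy–Schwarz,

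$$(1+g)ab=|A_{12}|+|B_{12}|\le\sqrt{A_{11}A_{22}}+\sqrt{B_{11}B_{22}}\le h\sqrt{(1-a^2)(1-b^2)}.$$

This step is a form of Wielandt's inequality [8]. By (8), the angle $\theta=\arctan(b/a)$ is at most $\theta(s)$.

Finally, write $(|u_1|,|u_2|)=(\cos\Theta,\sin\Theta)$ with $\Theta\in[0,\pi/2]$. Then

$$\sqrt\rho\le a\cos\Theta+b\sin\Theta=\sqrt s\cos(\Theta-\theta).$$

Thus $\Theta\le\theta(s)+\arccos\sqrt{\rho/s}\le\Theta^*<\pi/2$, and $u_1^2\ge\alpha$. □

## A.4. Proof of Theorem 4.1

*Proof.* We check correctness, termination and running time in turn.

**Correctness:** If $\|V-\boldsymbol\mu\boldsymbol\mu^\top\|\le3\sqrt\tau$, then (7) implies (6), because $\tau+3\sqrt\tau\le\eta$. We may take $\eta<\rho/2$, so that (6) forces $K\neq0$. By Lemma 4.2, any returned metric has agreement at least $\alpha-\delta$.

**Termination:** Let $\mathbf w^*$ be the promised weights, scaled so that $\lambda_1(K(\mathbf w^*))=1$, and let $\mathbf v$ be a unit leading eigenvector. Then $(\mathbf w^*,\mathbf v\mathbf v^\top)$ satisfies (7) even with $\tau=0$.

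Consider a node with $\|\mathbf v-\boldsymbol\mu\|\le1$, such as the root. Then $\|\mathbf v+\boldsymbol\mu\|\le3$. Moving the computed solution a fraction $\tau$ toward $(\mathbf w^*,\mathbf v\mathbf v^\top)$ keeps it in $\mathcal D$, so

$$\|E+\tau(\mathbf v\mathbf v^\top-V)\|^2\ge\|E\|^2-\tau^2.$$

Since $\|\mathbf v\mathbf v^\top-V\|^2\le2$, this gives $\langle E,\mathbf v\mathbf v^\top-V\rangle\ge-3\tau/2$. Equivalently,

$$\|E\|^2\le(\mathbf v-\boldsymbol\mu)^\top E\,(\mathbf v+\boldsymbol\mu)+3\tau/2.\tag{13}$$

Suppose that the node does not return, so that $\|E\|>3\sqrt\tau$. Suppose also that every eigenvector $\mathbf e$ used in step 3 has $|\langle\mathbf e,\mathbf v-\boldsymbol\mu\rangle|<\tau$. Expand the bilinear term of (13) in the eigenbasis of $E$. By Cauchy–Schwarz, these eigenvectors contribute at most $3\tau\|E\|$. The others have eigenvalues of magnitude below $\tau$ and contribute at most $3\tau$. Hence

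$$\|E\|^2\le\tfrac92\tau+3\tau\|E\|<\big(\tfrac12+\sqrt\tau\big)\|E\|^2\le\tfrac34\|E\|^2,$$

a contradiction.

Some child $\boldsymbol\mu'=\boldsymbol\mu\pm\tau\mathbf e$ therefore satisfies $\|\mathbf v-\boldsymbol\mu'\|^2\le\|\mathbf v-\boldsymbol\mu\|^2-\tau^2$. It has norm at most $2$ and is not discarded. Following such children, we reach a returning node within $1/\tau^2$ steps.

**Complexity:** Every node has $\|E\|\le5$, hence at most $50/\tau^2$ children. The size of the tree thus depends only on $\rho$, $g$ and $\delta$.

In the coordinates $w_j\|\mathbf x_j\|^2$ and $V$, the set $\mathcal D$ is polynomially bounded. Because of the slack $\tau$, it contains a ball of radius $\tau/\operatorname{poly}(n,d)$ near the promised solution. Step 1 therefore takes polynomial time by the ellipsoid method [6].

It suffices to compute the eigendecompositions to polynomially many bits. The contradiction above has constant slack, and the squared distance to $\mathbf v$ still decreases by at least $\tau^2/2$ per step. The depth $\lceil2/\tau^2\rceil$ allows for this. □
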